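# OPTIMALITY OF NEAREST NEIGHBOR VOTES UNDER DISCONTINUOUS LOSSES

Claude

*Autonomous unpublished manuscript*

The error and abstention rates of a selective classifier are averages of losses that jump as the conditional label distribution varies. We ask whether, for criteria of this kind, any learner has a better assumption-free guarantee than a vote among the $k$ nearest neighbors. For countably many labels, finitely many actions and arbitrary bounded Borel losses, we give a formula for the best worst-case limiting risk of any learner, and we construct votes that come arbitrarily close to it. We also find the exact tradeoff between error and abstention at every rejection threshold.

## 1. Introduction.

When a classifier may refer a case to a human expert, its user cares separately about wrong answers, needless referrals, and referrals that should have been made. Kumar and Dasgupta [16] track these three failures for the $(k,k')$-nearest neighbor rule, which predicts a label only if it receives at least $k'$ of $k$ votes.

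Let $\mathcal Y$ be a countable ordered label set, and let $\eta(x)$ be the conditional distribution of the label at $x$. For a label distribution $p$, let $\max p$ be its largest coordinate and $\ell(p)$ the first label attaining it. With rejection threshold $\tau$, and "?" denoting abstention, the functionals of [16] are

$$
\begin{aligned}
\mathcal R_e(g)&=\Pr[\,g(X)\notin\{?,\ell(\eta(X))\}\,],\\
\mathcal R_a^1(g)&=\Pr[\,\max\eta(X)\ge\tau,\ g(X)=?\,],\\
\mathcal R_a^2(g)&=\Pr[\,\max\eta(X)<\tau,\ g(X)\ne ?\,].
\end{aligned}\tag{1}
$$

Each is the average of a loss that is discontinuous in $\eta(X)$. A consistent estimate of $\eta$ therefore need not yield a consistent rule, and it is unclear that voting is the right approach. A vote sees one vector of label counts. A general learner can also use the positions of the neighbors, compare scales, pool information across distant regions, and track how its estimates have changed over time.

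*Is there a criterion of this kind for which any of that helps?* We show that there is none when the set of actions is finite and no smoothness beyond continuity is assumed. Our results are as follows.

I. *A formula for the limiting risk.* To any finite family of bounded Borel losses we attach a number $v$. It is the supremum of the values of certain matrix games, indexed by *chains* of sets of label distributions (Section 3.1).

II. *Votes attain it.* For each $\epsilon>0$, some nearest neighbor vote has limiting risks at most $v+\epsilon$ almost surely. This holds for every $\eta$ on every space with the Lebesgue differentiation property. For losses with finitely many values, $\epsilon=0$ is allowed (Theorem 3.2).

III. *No learner improves on it.* This holds even if $X$ is known to be uniform on $[0,1]$ and $\eta$ is known to be continuous (Theorem 3.3).

IV. *The error–abstention tradeoff.* We determine all attainable bounds on the functionals (1), for every $\tau\in(0,1]$ (Theorem 4.1).

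V. *Countable labels.* With infinitely many labels, the answer is governed by contamination neighborhoods of convex sets. Examples show that neither closures nor neighborhoods of single points can replace them (Section 5).

### 1.1. Background and Related Work.

**1.1.0.1. Selective classification.** The optimal reject rule is due to Chow [7], and the $(k,k')$-rule was studied by Hellman [12]. Herbei and Wegkamp [13] analyze plug-in rules for Chow's risk, whose loss is continuous in $\eta$. The functionals (1) and the setting of countable labels come from [16]. For density level sets, Rigollet and Vert [18] handle a plateau at the threshold by an offset, under Hölder smoothness.

**1.1.0.2. Nearest neighbor classification.** Stone [19] showed that local averaging estimates conditional distributions consistently and yields Bayes-risk consistent decisions. Later work asks which *spaces* permit such results [5, 6, 10, 11]. We ask what can be guaranteed for each *loss*. Our treatment of distance ties, and the conditioning on the $(k+1)$st neighbor, follow [6].

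**1.1.0.3. Topological criteria for consistency.** Dembo and Peres [8] and Boeken et al. [3] characterize consistent testability by $F_\sigma$ conditions; see also [9]. From this literature we take the device of accepting the first closed set in a list that is near the empirical distribution. Those criteria do not answer our question. For example, one can consistently decide whether a single coin has bias at least $\tau$, whereas the corresponding task with covariates is impossible.

The closest lower bound we know is due to Sutherland [20]: in the worst case, a conditional independence test of pointwise asymptotic level $\alpha$ has limiting power at most $\alpha$. Like ours, it uses rapidly oscillating conditional laws, and one of its proofs uses Baire category. It concerns one pair of hypotheses. Here we must impose several constraints at once, for arbitrary Borel losses, and then match the resulting bound. Our locking lemma is modeled on the locking sequences of inductive inference [2]. A related principle in computable analysis says that a function must be continuous if its values can be approximated in the limit from inputs converging at an unknown rate [4].

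## 2. Preliminaries.

Let $\mathcal P$ be the set of distributions on $\mathcal Y$, with the complete separable metric $d(p,q)=\frac12\|p-q\|_1$. By Scheffé's lemma, the Euclidean norm $\|\cdot\|_2$ induces the same topology on $\mathcal P$.

A *body* is a closed convex subset of $\mathcal P$, possibly empty. For a body $C$ and $0<\theta\le1$, its contamination neighborhood, in the sense of Huber [14], is the body

$$C^\theta=\overline{\{(1-\theta)p+\theta z:\ p\in C,\ z\in\mathcal P\}}.$$

It contains $C$, increases with $C$ and $\theta$, and lies within distance $\theta$ of $C$. Also $(C^\theta)^{\theta'}\subseteq C^{\theta+\theta'}$ when $\theta+\theta'\le1$.

A *problem* consists of a separable metric space $(\mathcal X,\rho)$, a Borel probability $\mu$ on it, and a Borel map $\eta:\mathcal X\to\mathcal P$. Training pairs are i.i.d., with $X\sim\mu$ and $Y\sim\eta(X)$. Write $B(x,r)$ and $B^\circ(x,r)$ for closed and open balls.

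- A problem is *regular* if it satisfies the Lebesgue differentiation condition: for every bounded Borel $f$ and $\mu$-a.e. $x$, the $\mu$-average of $f$ over $B(x,r)$ tends to $f(x)$ as $r\downarrow0$.
- A *test problem* has $\mathcal X=[0,1]$, $\mu$ equal to Lebesgue measure $\lambda$, and $\eta$ continuous. Test problems are regular.

### 2.1. Losses and learners.

Let $\mathcal A$ be a set of actions, finite unless stated otherwise, and let $\mathcal Q$ be the set of distributions on $\mathcal A$. We are given finitely many Borel losses $L_j:\mathcal P\to[-1,1]^{\mathcal A}$. Coordinate $a$ of $L_j(p)$ is the cost of action $a$ when the label distribution is $p$. A randomized predictor $g:\mathcal X\to\mathcal Q$ has risks

$$\mathcal R_j(g)=\int\langle g(x),L_j(\eta(x))\rangle\,d\mu(x).$$

A *learner* is any sequence of predictors $g_n$, each jointly Borel in the query and the first $n$ training pairs. Internal randomness is allowed. Averaging over it leaves $\mathbb E\mathcal R_j(g_n)$ unchanged.

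### 2.2. Nearest neighbor votes.

Fix integers $k_n<n$ with $k_n/n\to0$ and $k_n/\log n\to\infty$. Let $\hat\eta_n(x)\in\mathcal P$ be the vector of label frequencies among the $k_n$ nearest neighbors of $x$. Distance ties are broken by independent uniform variables attached to the training points. A *vote* is a learner of the form

$$g_n(x)=h(\hat\eta_n(x),\Delta_n),\qquad \Delta_n=3\sqrt{(\log n)/k_n},$$

where $h:\mathcal P\times[0,\infty)\to\mathcal Q$ is a fixed Borel map.

## 3. Limiting risk of nearest neighbor votes.

In this section we define $v$ and state the matching bounds.

### 3.1. Chains.

**DEFINITION 3.1 (Chain).** Let $D$ be a body and $W_1,\dots,W_s$ Borel subsets of $\mathcal P$. The empty sequence is *separated in $D$* if $D=\emptyset$. For $s\ge1$, the sequence $(W_1,\dots,W_s)$ is *separated in $D$* if $W_1\cap D$ can be covered by countably many bodies $C$, each having some $\theta>0$ for which $(W_2,\dots,W_s)$ is separated in $D\cap C^\theta$.

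A sequence that is not separated in $D$ is a *chain in $D$*. A *chain* is a chain in $\mathcal P$.

Thus $(W)$ is a chain in $D$ exactly when $W$ meets $D$. For finitely many labels, longer chains also have a simple description. Put

$$K(W_1,\dots,W_s)=W_1\cap\overline{K(W_2,\dots,W_s)},$$

where $K$ of the empty sequence is $\mathcal P$.

**LEMMA 3.1.**

1. *A sequence separated in $D$ is separated in every smaller body. Every subsequence of a chain in $D$ is a chain in $D$.*
2. *If $(W_1,\dots,W_s)$ is a chain, then $K(W_1,\dots,W_s)\ne\emptyset$.*
3. *Let $F$ consist of the distributions supported on a given finite set of labels. If $K(W_1\cap F,\dots,W_s\cap F)\neq\emptyset$, then $(W_1,\dots,W_s)$ is a chain.*

*In particular, for finite $\mathcal Y$ a sequence is a chain if and only if $K\neq\emptyset$.*

For example, take two labels, identify $\mathcal P$ with $[0,1]$, and let $0<\tau<1$. The sets $[\tau,1]$ and $[0,\tau)$ form a chain in that order. The sets $(\tau,1]$ and $[0,\tau)$ form a chain in neither order.

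For $c\in[-1,1]^{\mathcal A}$, let $W(j,c)=\{p: L_j(p)\ge c\text{ coordinatewise}\}$. Define

$$
v=\sup\Big\{\min_{\alpha\in\mathcal Q}\ \max_{t\le s}\ \langle\alpha,c_t\rangle\ :\ s\ge1,\ \big(W(j_1,c_1),\dots,W(j_s,c_s)\big)\text{ is a chain}\Big\}.\tag{2}
$$

By Helly's theorem in $\mathcal Q$ and Lemma 3.1(1), chains of length at most $|\mathcal A|$ suffice.

### 3.2. Upper bound on risk functionals.

> **Given:** a training set and a countable rooted tree of finite depth. The children of each node are listed in a sequence. Every node carries an element of $\mathcal Q$, and every node except the root carries a set $C^\theta$.
>
> **To predict at $x$:**
> 1. Compute $\hat\eta_n(x)$ and start at the root.
> 2. **While** the set of some child is within Euclidean distance $\Delta_n$ of $\hat\eta_n(x)$, move to the first such child.
> 3. **Return** the action distribution at the current node.
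>
> Algorithm 1: A nearest neighbor vote

**THEOREM 3.2 (Upper bound).** *For every $\epsilon>0$ there is a tree, depending only on $\epsilon$ and the losses, for which Algorithm 1 satisfies*

$$\max_j\ \limsup_{n\to\infty}\mathcal R_j(g_n)\le v+\epsilon\quad\text{almost surely}$$

*on every regular problem. If each $L_j$ has finite range, one can take $\epsilon=0$. If $\mathcal Y$ is finite, one can replace $\Delta_n$ by $0$.*

*Proof Outline:* Each step down the tree adopts a constraint $\langle\alpha,c\rangle\le v$. The tree is built so that the constraints on any path can be ordered into a chain, which makes them jointly satisfiable. The vote may adopt constraints that are irrelevant to $\eta(x)$, but it eventually adopts all the relevant ones. The details are in Appendix B.

### 3.3. Lower bound on risk functionals.

**THEOREM 3.3 (Lower bound).** *Every learner satisfies*

$$\sup_{\text{test problems}}\ \max_j\ \limsup_{n\to\infty}\mathbb E\mathcal R_j(g_n)\ge v.$$

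*Proof Outline:* Fix a chain. By Baire's theorem, the learner obeys its first constraint from a fixed sample size onward, throughout an open set of problems. At any given sample size, rapid oscillation is indistinguishable from averaging. The constraint therefore persists on contaminated convex hulls, where the rest of the chain is found. Repeating the argument gives one problem on which the learner's average action must obey every constraint. The details are in Appendix C.

Applying both theorems to the losses $(L_j-b_j)/2$ shows that votes also match guarantees that vary with the distribution.

**COROLLARY 1.** *Let $b_j:\mathcal P\to[-1,1]$ be Borel. Suppose some learner has $\limsup_n\mathbb E\mathcal R_j(g_n)\le\int b_j(\eta)\,d\mu$ for all $j$ on every test problem. Then for each $\epsilon>0$, some vote has $\limsup_n\mathcal R_j(g_n)\le\int b_j(\eta)\,d\mu+\epsilon$ almost surely, for all $j$ on every regular problem.*

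### 3.4. Universal consistency.

Suppose action $a$ counts as a mistake exactly when $\eta(x)$ lies in a Borel set $W_a$. Let $\mathcal R$ be the probability of a mistake.

**COROLLARY 2.** *The following are equivalent.*

1. *Some learner has $\mathbb E\mathcal R(g_n)\to0$ on every test problem.*
2. *No ordering of $(W_a)_{a\in\mathcal A}$ is a chain.*
3. *Some vote with nonrandomized actions has $\mathcal R(g_n)\to0$ almost surely on every regular problem.*

*If they fail, then $v\ge1/|\mathcal A|$. For finite $\mathcal Y$, they hold if and only if $\mathcal P$ is covered by closed sets $G_a$, $a\in\mathcal A$, with $G_a\cap W_a=\emptyset$.*

## 4. Tradeoffs between error and abstention.

We return to (1), with $\mathcal A=\mathcal Y\cup\{?\}$ possibly infinite. Let $0<\tau\le1$ and $m=\lfloor1/\tau\rfloor$. Assume that there are more than $m$ labels, since otherwise $\max p\ge\tau$ for every $p$.

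> **Given:** a training set, $b_1\in[0,1]$, and $\tau'$ with $\frac1{m+1}<\tau'<\tau$.
>
> **To predict at $x$:**
> 1. **If** no label has at least $\tau'k_n$ votes among the $k_n$ nearest neighbors, return ?.
> 2. **Else** return ? with probability $b_1$. With the remaining probability, return a uniform choice among the $m$ labels with the most votes.
>
> Algorithm 2: A randomized $(k,k')$-rule

**THEOREM 4.1 (Exact tradeoff).** *Let $b_e,b_1,b_2\in[0,1]$. Some learner satisfies*

$$\limsup_n\mathbb E\mathcal R_e(g_n)\le b_e,\qquad\limsup_n\mathbb E\mathcal R_a^1(g_n)\le b_1,\qquad\limsup_n\mathbb E\mathcal R_a^2(g_n)\le b_2$$

*on every test problem if and only if*

$$b_1+b_2\ge1\qquad\text{and}\qquad b_e\ge\Big(1-\frac1m\Big)(1-b_1).\tag{3}$$

*When (3) holds, Algorithm 2 meets the three bounds almost surely on every regular problem.*

For $\tau>1/2$, the error rate can be driven to zero at no further cost, but the two abstention rates trade off as they would for a coin toss. The consistency proof in [16, Appendix C] uses the condition $\mu(\max\eta=\tau)=0$. Theorem 4.1 shows that this condition cannot be dropped, whatever the learner.

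The theorem also shows that $\epsilon$ is needed in Theorem 3.2. Take the two actions "predict" and "abstain". Charge $1$ for abstaining when $\max p\ge\tau$, and $(\tau-\max p)_+$ for predicting. Thresholding the vote at $\tau-\epsilon$ gives limiting risk at most $\epsilon$ by Lemma B.1, so $v=0$. But on any fixed problem, expected risk tending to zero forces $\mathbb E[\mathcal R_a^1+\mathcal R_a^2]\to0$. By (3), no learner achieves this on every test problem.

## 5. Countably many labels.

The following examples have infinitely many labels and the two actions "predict" and "abstain". Abstaining is a mistake on $W_1$, and predicting is a mistake on a disjoint set $W_2$. By Corollary 2, $v$ is either $0$ or $1/2$.

**5.0.0.1. Entropy.** Let $H$ be Shannon entropy, $W_1=\{H\le b\}$ and $W_2=\{H\ge b'\}$, where $0\le b<b'<\infty$. Since $H((1-\theta)p+\theta z)\ge\theta H(z)$, every nonempty $C^\theta$ meets $W_2$. So $(W_1,W_2)$ is a chain and $v=1/2$, however wide the gap between $b$ and $b'$.

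**5.0.0.2. Closures do not determine the answer.** Let $\mathcal Y=\{1,2,\dots\}$ and $\kappa(p)=\inf_y2^yp_y$. This is the largest proportion of the noise distribution $(2^{-y})$ contained in $p$, as in [1]. Put $W_1=\{\kappa<1/2\}$ and $W_2=\{\kappa>1/2\}$. The set $W_1$ is dense, so $K(W_2,W_1)\ne\emptyset$.

Nevertheless $v=0$. The pair $(W_1,W_2)$ is separated by Lemma 3.1(2), because $W_1$ is open. For the other order, cover $W_2$ by the bodies $C_i=\{\kappa\ge\frac12+\frac1i\}$. On $C_i^\theta$ we have $\kappa\ge(1-\theta)(\frac12+\frac1i)$, so $C_i^\theta$ misses $W_1$ for small $\theta$.

**5.0.0.3. Single points do not determine the answer.** Use labels $(i,b)$ with $i\ge1$ and $b\in\{0,1\}$. For an infinite binary sequence $\omega$, let $p^\omega$ put mass $2^{-i}$ on $(i,\omega_i)$. For a finite word $u$, let $q^u$ be the average of $p^\omega$ over uniformly random extensions $\omega$ of $u$. Let $W_1$ be the set of all $p^\omega$ and $W_2$ the set of all $q^u$.

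Every point of either set has a contamination neighborhood missing the other set. For $p^\omega$, take $\theta<1/2$. For $q^u$, use the compactness of $W_1$. However, by Baire's theorem, any countable cover of $W_1$ by bodies has a member containing $p^\omega$ for all extensions $\omega$ of some $u$. That member contains $q^u$. Hence $(W_1,W_2)$ is a chain and $v=1/2$.

**List of Appendices.**

- Appendix A proves Lemma 3.1 and a structural property of chains.
- Appendix B proves Theorem 3.2.
- Appendix C proves Theorem 3.3.
- Appendix D proves Corollary 2 and Theorem 4.1.

## APPENDIX A: PROPERTIES OF CHAINS

We call $(W_2,\dots,W_s)$ the *tail* of $(W_1,\dots,W_s)$.

**PROOF OF LEMMA 3.1.** Each part is proved by induction on $s$, and the case $s=0$ is immediate.

(1) By induction, a cover that witnesses separation in $D$ also does so in a smaller body. For subsequences, it suffices to show that inserting one set preserves separation in $D$. If the set is inserted at the front, use the cover $\{\mathcal P\}$. If it is inserted later, keep the existing cover and apply the induction hypothesis to the tail.

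(2) We show that $K(W_1,\dots,W_s)\cap D=\emptyset$ implies separation in $D$. Let $K'=K(W_2,\dots,W_s)$. Each $p\in W_1\cap D$ lies outside $\overline{K'}$. So there are a closed ball $C$ of positive radius about $p$ and a $\theta>0$ with $C^\theta\cap K'=\emptyset$. By induction, the tail is separated in $D\cap C^\theta$. Countably many of these balls cover $W_1\cap D$.

(3) We show that the sequence is a chain in any body $D$ that contains a neighborhood, relative to $F$, of a point $p\in F\cap K(W_1\cap F,\dots,W_s\cap F)$. Any cover of $W_1\cap D$ has a member $C\ni p$. For every $\theta$,

$$C^\theta\supseteq\{q\in\mathcal P:q\ge(1-\theta)p\},$$

and the right side contains a neighborhood of $p$ in $F$. Hence $D\cap C^\theta$ contains a relatively open subset of $F$ containing $p$. By the definition of $K$, this subset meets $K(W_2\cap F,\dots,W_s\cap F)$. By induction, the tail is a chain in $D\cap C^\theta$. So no cover witnesses separation. □

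The next lemma is a Cantor–Bendixson argument. It uses the fact that every Borel subset of a Polish space carries a Polish topology at least as fine as its subspace topology [15, Theorem 13.1].

**LEMMA A.1.** *Let $(W_1,\dots,W_s)$ be a chain in $D$, with $s\ge1$. There are a nonempty set $E\subseteq W_1\cap D$ and a complete separable metric $d_E$ on $E$, with $d\le d_E\le1$, such that the tail is a chain in $D\cap(\overline{\operatorname{conv}}\,O)^\theta$ for every nonempty $d_E$-open $O\subseteq E$ and every $\theta$.*

**PROOF.** Give $W=W_1\cap D$ a Polish topology as above. Call $S\subseteq W$ *small* if the tail is separated in $D\cap(\overline{\operatorname{conv}}\,S)^\theta$ for some $\theta$. Subsets of small sets are small, by Lemma 3.1(1). Since the sequence is a chain in $D$, the set $W$ is not a countable union of small sets.

Let $U$ be the union of all open subsets of $W$ that are countable unions of small sets. By second countability, $U$ is itself such a union. Thus $E=W\setminus U$ is nonempty and closed. If $O$ is open in $W$ and $O\cap E$ is small, then $O\subseteq(O\cap E)\cup U$ is a countable union of small sets. Hence $O\subseteq U$. So no nonempty relatively open subset of $E$ is small.

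Choose a complete compatible metric $d'\le1$ on $E$, and put $d_E=\max(d,d')$. Convergence in $d'$ implies convergence in $d$, so $d_E$ is complete and defines the same topology as $d'$. □

## APPENDIX B: UPPER BOUND

### B.1. The distribution of the votes.

**LEMMA B.1.** *Fix a regular problem and a countable family $\mathcal C$ of bodies. For $\mu$-a.e. $x$, almost surely, there are $q_n\in\mathcal P$ such that, with $p=\eta(x)$:*

1. *whenever $p\in C\in\mathcal C$ and $\theta>0$, we have $q_n\in C^\theta$ for all large $n$;*
2. *$q_n\to p$;*
3. *$\|\hat\eta_n(x)-q_n\|_2\le\Delta_n$ for all large $n$.*

*In particular, $\hat\eta_n(x)\to\eta(x)$.*

**PROOF.** Add to $\mathcal C$ all closed balls with rational radii and centers in a countable dense set. Then (1) implies (2).

Order the training points lexicographically by $(\rho(x,X_i),U_i)$, where $U_i$ is the tie-breaking variable. Condition on the $(k_n+1)$st value $(r_n,u_n)$ and on the set of indices preceding it. The $k_n$ nearest points are then i.i.d., with law proportional to

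$$\nu_n=(1-u_n)\,\mu|_{B^\circ(x,r_n)}+u_n\,\mu|_{B(x,r_n)}.$$

Their labels are i.i.d. from $q_n$, which we define as the $\nu_n$-average of $\eta$.

The conditional mean of $\|\hat\eta_n(x)-q_n\|_2^2$ is at most $1/k_n$. Changing one label changes the norm by at most $\sqrt2/k_n$. The bounded differences inequality [17] therefore gives

$$\Pr\big[\|\hat\eta_n(x)-q_n\|_2>k_n^{-1/2}+t\big]\le e^{-k_nt^2}.$$

Taking $t=2\sqrt{(\log n)/k_n}$ and applying Borel–Cantelli proves (3).

Almost every $x$ lies in the support of $\mu$ and satisfies the differentiation condition for all the functions $\mathbf 1\{\eta\notin C\}$, $C\in\mathcal C$. Fix such an $x$. Since $k_n/n\to0$, the strong law gives $r_n\to0$ almost surely. Let $p\in C\in\mathcal C$ and $0<\theta<1$. Every sufficiently small closed ball $B$ about $x$ satisfies

$$\mu(B\cap\{\eta\notin C\})\le\theta\mu(B).$$

By monotone limits, so do small open balls. Thus $\{\eta\notin C\}$ eventually carries at most a fraction $\theta$ of $\nu_n$. The average of $\eta$ over the remaining part lies in $C$, since $C$ is closed and convex. Hence $q_n\in C^\theta$. □

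### B.2. Construction of the tree.

Let $(W_\sigma)_{\sigma\in\Sigma}$ be a finite family of Borel sets. Call $S\subseteq\Sigma$ *linked* if some ordering of $(W_\sigma)_{\sigma\in S}$ is a chain. The empty set is linked.

**LEMMA B.2.** *There are a countable family $\mathcal C$ of bodies and a Borel map $\mathsf S:\mathcal P\times[0,\infty)\to2^\Sigma$, taking only linked values, with the following property. Suppose $p$ and $q_n$ satisfy (1) and (2) of Lemma B.1, that $\delta_n\to0$, and that $\|\hat q_n-q_n\|_2\le\delta_n$ for large $n$. Then, for all large $n$,*

$$\mathsf S(\hat q_n,\delta_n)\supseteq\{\sigma:p\in W_\sigma\}.$$

**PROOF.** We build a tree whose nodes carry pairs $(S,D)$, with $S\subseteq\Sigma$ and $D$ a nonempty body. We maintain the following invariant.

> For every unlinked $T\supseteq S$, every ordering of $(W_\sigma)_{\sigma\in T\setminus S}$ is separated in $D$.

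The root $(\emptyset,\mathcal P)$ satisfies it by definition. The invariant forces $S$ to be linked, because otherwise the choice $T=S$ would give $D=\emptyset$.

Consider a node $(S,D)$ and an index $\sigma\notin S$. Take an unlinked $T\supseteq S\cup\{\sigma\}$ and an ordering of $T\setminus S$ that begins with $\sigma$. The invariant provides a countable cover of $W_\sigma\cap D$ by bodies, each with its own $\theta$. There are finitely many such choices of $T$ and ordering. Form all intersections $C$ of one member from each cover, and give each the least of the corresponding values of $\theta$. If there is no such $T$, use $C=\mathcal P$ and $\theta=1$. Discard the sets $C$ that miss $W_\sigma\cap D$.

For each remaining pair $(C,\theta)$, create a child $(S\cup\{\sigma\},D\cap C^\theta)$ carrying the set $C^\theta$. By Lemma 3.1(1), it satisfies the invariant. List the children, over all $\sigma\notin S$, in a single sequence. The resulting tree is countable and has depth at most $|\Sigma|$. Let $\mathcal C$ consist of all the bodies $C$ used.

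Define $\mathsf S(\hat q,\delta)$ as the set $S$ at the node where the walk of Algorithm 1 stops, when run with $\hat q$ and tolerance $\delta$. This map is Borel and its values are linked.

Suppose that $p\in W_\sigma$ but $\sigma\notin\mathsf S(\hat q_n,\delta_n)$ for all $n$ in an infinite set $\mathcal N$. Among the nodes visited for infinitely many $n\in\mathcal N$, choose one of greatest depth, say $(S,D)$. Then $\sigma\notin S$. Each set $C^\theta$ on the path to this node is closed and lies within $\delta_n$ of $\hat q_n$ infinitely often. Since $\hat q_n\to p$, each of them contains $p$. Hence $p\in D$.

So $p\in W_\sigma\cap D$, and some child, say the $i$th, comes from a pair $(C,\theta)$ with $p\in C$. For large $n$ we have $q_n\in C^\theta$, so this child passes the test. The walk therefore continues to one of the first $i$ children. One of them is visited for infinitely many $n\in\mathcal N$, which contradicts the choice of depth. □

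### B.3. Proof of Theorem 3.2.

Choose a finite set $\Sigma$ of pairs $(j,c)$ such that, for every $j$ and $p$, some $(j,c)\in\Sigma$ satisfies

$$c\le L_j(p)\le c+\epsilon\quad\text{coordinatewise}.\tag{4}$$

A grid provides such a set. If the losses have finite range, their ranges provide one with $\epsilon=0$.

Apply Lemma B.2 to the sets $W(j,c)$, $(j,c)\in\Sigma$. By (2), each linked $S$ has an $\alpha_S\in\mathcal Q$ with $\langle\alpha_S,c\rangle\le v$ for all $(j,c)\in S$. Attach $\alpha_S$ to every node carrying $S$.

By Lemmas B.1 and B.2, for $\mu$-a.e. $x$, almost surely, the final set $S$ eventually contains the pairs given by (4) at $p=\eta(x)$. From then on,

$$\langle g_n(x),L_j(\eta(x))\rangle\le v+\epsilon\quad\text{for all }j.$$

Fubini's theorem and the reverse Fatou lemma give the claimed bound.

If $\mathcal Y$ is finite, then $C^\theta$ is a neighborhood of every point of $C$. So every sequence converging to $p$ satisfies (1) of Lemma B.1. We may then apply Lemma B.2 with $q_n=\hat q_n=\hat\eta_n(x)$ and $\delta_n=0$. □

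## APPENDIX C: LOWER BOUND

In this appendix $X$ is uniform on $[0,1]$, and $\mathcal A$ may be countably infinite. Borel maps $\eta^i:[0,1]\to\mathcal P$ *converge weakly* to $\eta:[0,1]\to\mathcal P$ if $\int_I\eta^i_y\to\int_I\eta_y$ for every interval $I$ and label $y$. Convergence in $L^1$ implies weak convergence. Step functions always have finitely many steps, each an interval.

For a fixed learner, let $\alpha_n(\eta)=\mathbb E\,g_n(X)\in\mathcal Q$ be its average action under $\eta$. The first lemma is a version of [20, Lemma 4.2] for countably many labels.

**LEMMA C.1.** *If $\eta^i\to\eta$ weakly, then $\langle\alpha_n(\eta^i),c\rangle\to\langle\alpha_n(\eta),c\rangle$ for each $n$ and each $c\in[-1,1]^{\mathcal A}$.*

**PROOF.** It suffices to show that $\mathbb E_{\eta^i}G\to\mathbb E_\eta G$ for every Borel function $G$ of the training sample with values in $[0,1]$. Fix labels $y_1,\dots,y_n$. The functions $\prod_t\eta^i_{y_t}(x_t)$ are bounded by one, and their integrals over boxes converge to those of $\prod_t\eta_{y_t}(x_t)$. By density, so do their integrals against any function in $L^1([0,1]^n)$. Summing over labels, Fatou's lemma gives $\liminf_i\mathbb E_{\eta^i}G\ge\mathbb E_\eta G$. The same inequality for $1-G$ completes the proof. □

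### C.1. Locking one constraint.

Fix $0<\epsilon<1$. A *frame* $\Phi$ consists of:

- finitely many disjoint nondegenerate compact intervals $I_i\subseteq[0,1]$, of total length greater than $1-\epsilon$;
- a body $D_i$ for each interval;
- a continuous $\eta_0:[0,1]\to\mathcal P$ with $\eta_0(I_i)\subseteq D_i$.

For $0<\gamma\le1$, let $\Phi^\gamma$ be the set of continuous $\eta$ that equal $\eta_0$ outside the interiors of the $I_i$ and satisfy $\eta(I_i)\subseteq D_i^\gamma$. Interiors are taken in $\mathbb R$. The set $\Phi^\gamma$ contains $\eta_0$ and is closed under uniform limits.

**LEMMA C.2 (Locking).** *Suppose $(W_1,\dots,W_s)$ is a chain in every body of $\Phi$, and let $0<\gamma\le1$. Let $\mathcal F_1,\mathcal F_2,\dots$ be sets of Borel maps $[0,1]\to\mathcal P$, each closed under weak limits of sequences. Assume that their union contains every continuous $\eta$ with $\lambda(\eta\notin W_1)<\epsilon$.*

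*Then there are a frame $\Psi$, a number $\gamma'>0$ and an index $N$ such that the tail is a chain in every body of $\Psi$, and*

$$\Psi^{\gamma'}\subseteq\Phi^\gamma\cap\mathcal F_N.$$

**PROOF.** *Step 1: a category argument.* Apply Lemma A.1 in each $D_i$ to obtain $(E_i,d_i)$. Adjoin to $E_i$ a point $*$ at distance one from all other points.

Let $\mathcal Z$ consist of the pairs $(\eta,\phi)$ such that:

- $\eta\in\Phi^\gamma$;
- $\phi$ is a measurable function on $\bigcup_iI_i$, defined up to null sets, with values in $E_i\cup\{*\}$ on $I_i$;
- $\phi(x)\in\{\eta(x),*\}$ almost everywhere.

Give $\mathcal Z$ the metric

$$\max\Big\{\sup_xd(\eta(x),\eta'(x)),\ \sum_i\int_{I_i}d_i(\phi,\phi')\,d\lambda\Big\}.$$

This metric is complete. Indeed, along a Cauchy sequence the first coordinates converge uniformly. The second coordinates converge in mean, and almost everywhere along a subsequence, because each $d_i$ is complete. The relation $\phi\in\{\eta,*\}$ passes to the limit because $d\le d_i$ and $*$ is isolated.

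The subset $\mathcal Z_0=\{\lambda(\phi\ne*)>1-\epsilon\}$ is open. To see that it is nonempty, let $\eta$ equal a point of $E_i$ on most of each $I_i$, and interpolate linearly to $\eta_0$ at the endpoints. Set $\phi=\eta$ on the constant parts and $\phi=*$ elsewhere.

Since $E_i\subseteq W_1$, the closed sets $\{(\eta,\phi):\eta\in\mathcal F_N\}$ cover $\mathcal Z_0$. By Baire's theorem, one of them contains a nonempty open set $\mathcal U\subseteq\mathcal Z_0$. Fix this $N$.

*Step 2: choosing a simple center.* Call a pair *flat* if there are finitely many disjoint nondegenerate compact intervals, each in the interior of some $I_i$, such that $\eta=\phi$ is constant on each and $\phi=*$ elsewhere. We show that flat pairs are dense in $\mathcal Z$.

Take $(\eta,\phi)\in\mathcal Z$ and $0<\xi<1$. By separability, there is a step function $\psi$ within $\xi^2$ of $\phi$ in mean. Subdivide its steps so that $\eta$ oscillates by at most $\xi$ on each. Call a step *good* if its value $e$ differs from $*$ and $d(e,\eta(x))\le\xi$ at some point of the step. On any other step with value $e\ne*$, we have $d_i(e,\phi)>\xi$ almost everywhere. Those steps therefore have total length at most $\xi$.

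Choose a compact interval in the interior of each good step, losing total length at most $\xi$. Let $\phi'=\psi$ on these intervals and $\phi'=*$ elsewhere. On a good step with value $e$, put $\eta'=(1-\chi)\eta+\chi e$. Here $\chi$ is a continuous cutoff that equals one on the chosen interval and vanishes at the ends of the step. Elsewhere put $\eta'=\eta$. By convexity, $\eta'\in\Phi^\gamma$. The pair $(\eta',\phi')$ is flat and lies within $3\xi$ of $(\eta,\phi)$.

Consequently, $\mathcal U$ contains a closed ball of radius $3\beta$ about a flat pair $(\eta_1,\phi_1)$, for some $0<\beta<\gamma$.

*Step 3: the new frame.* Let $I'_r$ be the intervals of this flat pair and $e_r$ its values on them. Their total length exceeds $1-\epsilon$. For $I'_r\subseteq I_i$, define

$$O_r=\{e\in E_i:d_i(e,e_r)<\beta\},\qquad C_r=\overline{\operatorname{conv}}\,O_r,\qquad D'_r=D_i\cap C_r^{\gamma'},$$

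where $\gamma'=\beta^2/2$. Let $\Psi$ be the frame formed by the $I'_r$, the $D'_r$ and $\eta_1$. By Lemma A.1, the tail is a chain in each $D'_r$. Also $\Psi^{\gamma'}\subseteq\Phi^\gamma$, since $D'_r\subseteq D_i$ and $\gamma'\le\gamma$.

*Step 4: averaging.* It remains to prove that $\Psi^{\gamma'}\subseteq\mathcal F_N$. We show in turn that three classes of functions lie in $\mathcal F_N$. All of them equal $\eta_1$ outside $\bigcup_rI'_r$.

(a) Suppose that on each $I'_r$, the function $\zeta$ is a step function with values in $C_r^\beta$, and that its values lie in $O_r$ on at least a fraction $1-\beta$ of $I'_r$. Replace its jumps, including any at the endpoints, by linear ramps inside the $I'_r$, of total length at most $\beta$. Call the resulting continuous function $\zeta'$.

The convex set $C_r^\beta$ contains $e_r$, lies in $D_i^\gamma$, and lies within distance $2\beta$ of $e_r$. So $\zeta'\in\Phi^\gamma$, and $\zeta'$ is uniformly within $2\beta$ of $\eta_1$. Let $\phi=\zeta'$ on the unaltered parts of the steps with values in $O_r$, and let $\phi=*$ elsewhere. Those parts contribute at most $\beta$ to the distance from $\phi$ to $\phi_1$, and the rest of $\bigcup_rI'_r$ has length at most $2\beta$.

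Thus $(\zeta',\phi)\in\mathcal U$, and $\zeta'\in\mathcal F_N$. Shrinking the ramps gives $\zeta\in\mathcal F_N$.

(b) Suppose that on each $I'_r$, the function $\zeta$ is a step function with values of the form $(1-\beta^2)p+\beta^2z$, where $p\in\operatorname{conv}O_r$ and $z\in\mathcal P$. Write such a value as

$$(1-\beta)p+\beta z',\qquad z'=(1-\beta)p+\beta z\in C_r^\beta.$$

It is a finite convex combination of points of $C_r^\beta$, with weight at least $1-\beta$ on points of $O_r$. Replace each step by a periodic step function that takes these values in these proportions, using a whole number of periods. The result is of type (a). As the periods shrink, it converges weakly to $\zeta$. So $\zeta\in\mathcal F_N$.

(c) Let $\eta\in\Psi^{\gamma'}$. On $I'_r$ it is continuous, with values in $(C_r^{\gamma'})^{\gamma'}\subseteq C_r^{\beta^2}$. The values allowed in (b) are dense in $C_r^{\beta^2}$. So $\eta$ is a uniform limit of functions of type (b), and $\eta\in\mathcal F_N$. □

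### C.2. Proof of Theorem 3.3.

**LEMMA C.3.** *Suppose a learner has $\limsup_n\mathbb E\mathcal R_j(g_n)\le b_j$ for all $j$ on every test problem, where the $b_j$ are constants. Let $(W_1,\dots,W_s)$ be a chain with $W_t\subseteq W(j_t,c_t)$. Then for every $0<\epsilon<1$ there is an $\alpha\in\mathcal Q$ with*

$$\langle\alpha,c_t\rangle\le b_{j_t}+3\epsilon\quad\text{for all }t\le s.$$

**PROOF.** Define

$$\mathcal F_{t,N}=\{\eta:\ \langle\alpha_n(\eta),c_t\rangle\le b_{j_t}+3\epsilon\text{ for all }n\ge N\}.$$

By Lemma C.1, these sets are closed under weak limits of sequences. If $\eta$ is continuous and $\lambda(\eta\notin W_t)<\epsilon$, then

$$\langle\alpha_n(\eta),c_t\rangle\le\mathbb E\mathcal R_{j_t}(g_n)+2\epsilon.$$

Hence $\eta\in\mathcal F_{t,N}$ for some $N$.

Start with $\gamma=1$ and the frame consisting of the interval $[0,1]$, the body $\mathcal P$ and any constant function. Apply Lemma C.2 successively to $(W_t,\dots,W_s)$ and $(\mathcal F_{t,N})_N$, for $t=1,\dots,s$. This produces a decreasing sequence of $s$ nonempty sets, the $t$th of which lies in some $\mathcal F_{t,N_t}$. Take $\eta$ in the last set and $n\ge\max_tN_t$. Then $\alpha=\alpha_n(\eta)$ has the required property. □

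To prove Theorem 3.3, let $b$ be the left side of its inequality and take $b_j=b$ for all $j$. By Lemma C.3, every game in (2) has value at most $b+3\epsilon$, for every $\epsilon$. Hence $v\le b$. □

## APPENDIX D: CONSISTENCY AND SELECTIVE CLASSIFICATION

**PROOF OF COROLLARY 2.** If $c$ is the unit vector of action $a$, then $W(1,c)=W_a$. So if some ordering of the $W_a$ is a chain, (2) gives $v\ge\min_\alpha\max_a\alpha_a=1/|\mathcal A|$. With Theorem 3.3, this proves that statement 1 implies statement 2, and it proves the stated gap.

Assume statement 2, and apply Lemma B.2 with $\Sigma=\mathcal A$. The full set $\mathcal A$ is not linked, so the vote can return the first action outside $\mathsf S$. By Lemmas B.1 and B.2, for a.e. $x$ this action is almost surely a mistake only finitely often. Fubini's theorem and bounded convergence give statement 3, which in turn implies statement 1.

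Now let $\mathcal Y$ be finite. Under statement 2, let $G_a$ be the closure of the set of $q$ for which $a$ is the first action outside $\mathsf S(q,0)$. These sets cover $\mathcal P$. If $q_n\to p\in W_a$, then Lemma B.2 with $\hat q_n=q_n$ and $\delta_n=0$ gives $a\in\mathsf S(q_n,0)$ eventually. Thus $G_a\cap W_a=\emptyset$.

Conversely, suppose the closed sets $G_a$ miss the $W_a$, and $K(W_{a_1},\dots,W_{a_s})\ne\emptyset$ for an ordering of $\mathcal A$. The open set $\mathcal P\setminus G_{a_1}$ contains a point of this set, so it meets $K(W_{a_2},\dots,W_{a_s})$. Then $\mathcal P\setminus(G_{a_1}\cup G_{a_2})$ meets $K(W_{a_3},\dots,W_{a_s})$. Continuing, we find a point outside every $G_a$. By Lemma 3.1(2), a closed cover therefore implies statement 2. □

**PROOF OF THEOREM 4.1.** *Necessity.* Name $m+1$ of the labels $1,\dots,m+1$, in increasing order. The distribution $(\tau,\dots,\tau,1-m\tau)$ on these labels has maximum $\tau$. Mixing in any positive amount of the uniform distribution on the same labels lowers the maximum. By Lemma 3.1(3), $(\{\max p\ge\tau\},\{\max p<\tau\})$ is a chain. Lemma C.3 gives an $\alpha$ with

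$$\alpha_?\le b_1+3\epsilon,\qquad 1-\alpha_?\le b_2+3\epsilon.$$

Letting $\epsilon\to0$ gives $b_1+b_2\ge1$.

For $y\le m$, let $V_y$ consist of the distributions supported on $\{1,\dots,m\}$ whose set of most likely labels is exactly $\{y,\dots,m\}$. On $V_y$ we have $\ell(p)=y$ and $\max p\ge1/m\ge\tau$. The set $V_1$ is nonempty. For $y<m$, moving a little mass from label $y$ evenly onto $y+1,\dots,m$ shows that $V_y\subseteq\overline{V_{y+1}}$. By Lemma 3.1(3), $(V_1,V_1,V_2,\dots,V_m)$ is a chain.

Apply Lemma C.3, using $\mathcal R_a^1$ for the first term and $\mathcal R_e$ for the others. We obtain an $\alpha$ with

$$\alpha_?\le b_1+3\epsilon,\qquad 1-\alpha_?-\alpha_y\le b_e+3\epsilon\quad(y\le m).$$

Some $y\le m$ has $\alpha_y\le(1-\alpha_?)/m$. Therefore $b_e+3\epsilon\ge(1-1/m)(1-b_1-3\epsilon)$, which gives the second inequality in (3).

*Sufficiency.* By Lemma B.1, for $\mu$-a.e. $x$ we have $\hat\eta_n(x)\to p=\eta(x)$ almost surely. Algorithm 2 then behaves as follows for all large $n$.

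- If $\max p<\tau'$, it abstains and so makes no error.
- If $\max p\ge\tau'$, then $\ell(p)$ has more than a fraction $1/(m+1)$ of the votes and is among the top $m$ labels. The error probability is at most $(1-b_1)(1-1/m)\le b_e$.
- If $\max p\ge\tau$, it reaches Step 2 and abstains with probability exactly $b_1$.

In every case it predicts with probability at most $1-b_1\le b_2$. Fubini's theorem and the reverse Fatou lemma give the three bounds, almost surely and in expectation. □

## REFERENCES

[1] BLANCHARD, G., LEE, G. and SCOTT, C. (2010). Semi-supervised novelty detection. *J. Mach. Learn. Res.* **11** 2973–3009.

[2] BLUM, L. and BLUM, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control* **28** 125–155.

[3] BOEKEN, P., SKAPINAKIS, E., GENIN, K. and MOOIJ, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

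[4] BRATTKA, V. and HERTLING, P. (2002). Topological properties of real number representations. *Theoret. Comput. Sci.* **284** 241–257.

[5] CÉROU, F. and GUYADER, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* **10** 340–355.

[6] CHAUDHURI, K. and DASGUPTA, S. (2014). Rates of convergence for nearest neighbor classification. In *NIPS*.

[7] CHOW, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory* **16** 41–46.

[8] DEMBO, A. and PERES, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[9] DEVROYE, L. and LUGOSI, G. (2002). Almost sure classification of densities. *J. Nonparametr. Stat.* **14** 675–698.

[10] GYÖRFI, L., PESTOV, V. G., WALK, H. and WEISS, R. (2026). On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

[11] HANNEKE, S., KONTOROVICH, A., SABATO, S. and WEISS, R. (2021). Universal Bayes consistency in metric spaces. *Ann. Statist.* **49** 2129–2150.

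[12] HELLMAN, M. E. (1970). The nearest neighbor classification rule with a reject option. *IEEE Trans. Syst. Sci. Cybern.* **6** 179–185.

[13] HERBEI, R. and WEGKAMP, M. H. (2006). Classification with reject option. *Canad. J. Statist.* **34** 709–721.

[14] HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[15] KECHRIS, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

[16] KUMAR, A. and DASGUPTA, S. Convergence of nearest neighbor selective classification. Manuscript.

[17] MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

[18] RIGOLLET, P. and VERT, R. (2009). Optimal rates for plug-in estimators of density level sets. *Bernoulli* **15** 1154–1178.

[19] STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

[20] SUTHERLAND, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
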